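# One ReLU Identity Is Sufficient for Bounding the BW-ReLU Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Shenouda, Zhou and Nowak (2024) showed that a dyadic system of second order B-spline wavelet neurons, each built from seven ReLUs, has a Gram matrix whose condition number is bounded independently of the width. Their proof combines the semiorthogonality theorem for spline wavelets, three integrals of products of wavelets, and Gershgorin's circle theorem. We give a short, self-contained proof that takes none of these as input. It rests on one identity for the integral of the wavelet against a single ReLU. This identity turns the quadratic form of the Gram matrix into a difference of two squares, and the triangle inequality finishes the argument. The resulting bound, $9/4$, is the best that holds for all widths.

## 1 Introduction

Implicit neural representations fit a network to a densely sampled, low-dimensional signal. When the output weights are trained on the squared loss, the speed of gradient descent is governed by the condition number of the Gram matrix of the neurons. For evenly spaced ReLU neurons this number grows polynomially with the width (Zhang et al., 2023).

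Shenouda et al. (2024) address this by tying ReLUs together in groups of seven. With $\sigma(s)=\max\{0,s\}$, each group computes

$$
\psi(s)=\frac16\sum_{m=0}^{6}a_m\,\sigma\Big(s-\frac m2\Big),\qquad (a_0,\dots,a_6)=(1,-8,23,-32,23,-8,1). \tag{1}
$$

This is the second order B-spline wavelet, and they call a network with this activation a BW-ReLU network. Their main theorem (Theorem 3.3 of that paper) states that a dyadic family of such neurons has condition number $\mathcal O(1)$.

We show that the ReLU expansion (1) also gives a direct proof of the theorem. To integrate one network against another, we expand just one of them into ReLUs. At the appropriate scale, every ReLU with an integer knot contributes zero. This removes all coarser neurons, as well as four of the seven ReLUs in each neuron of the same scale. What remains is already in factored form. We make two contributions:

1. **A proof from a single identity.** The same identity handles interactions between scales and within a scale. The only integral evaluated is that of a product of two ReLUs. We use no wavelet theory, Fourier analysis or eigenvalue localization theorem.
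2. **The optimal constant from the same argument.** The proof bounds the condition number by $9/4$, whereas the original argument yields $19/8$.

## 2 Related Works

The wavelet $\psi$ is due to Chui and Wang (1992); see also Unser et al. (1993). Chui and Wang prove semiorthogonality and stability for spline wavelets of every order. The $\mathcal O(1)$ bound can be deduced by quoting that theory, which then does all the work. Shenouda et al. (2024) quote semiorthogonality, report the three nonzero inner products within a scale, and apply Gershgorin's theorem. We keep their grouping of the neurons by scale.

Our identity has classical roots. Chui and Wang (1991, 1992) obtain orthogonality between scales by differentiating a higher order spline that vanishes at the integers. The factorization (2) below, and the cancellation of odd powers in $(1-4z+z^2)(1+4z+z^2)$, come from their construction. Derevianko and Ullrich (2019, equation (3.7)) write out the relevant cubic spline piece by piece, and the values in our Proposition 3.1 can be read from their formula.

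The optimal constants for a single scale are also known. Lippert et al. (2021, Table 3.1), quoting earlier work on periodic wavelets, list them as the decimal values of $4/27$ and $1/3$. The usual route to such constants is to compute the autocorrelation of $\psi$ and find the extrema of its Fourier symbol. Derevianko and Ullrich (2019, proof of Theorem 2.2) determine the roots of this symbol, which are those of $z^2+4z+1$ and $z^2-14z+1$. These polynomials correspond to the two factors in our equation (6).

We therefore claim only the shortened argument. The calculation that separates the scales also supplies the factorization within a scale, so no separate autocorrelation calculation or spectral estimate is needed.

## 3 Bounding the Condition Number with Single ReLUs

In this section we state the identity and the theorem. Write $\langle f,h\rangle=\int_{\mathbb R}fh$, and let

$$
\rho_b(s)=\sigma(b-s)
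$$

be the left-facing ReLU with knot $b$. In every pairing below, both functions are continuous and at least one has compact support.

The coefficients in (1) factor as

$$
A(z)=\sum_{m=0}^6a_mz^m=(1-z)^4(1-4z+z^2). \tag{2}
$$

In particular $A(1)=A'(1)=0$, so $\sum_m a_m(s-m/2)=0$ for all $s$. Since $\sigma(y)=y+\sigma(-y)$, we may turn all seven ReLUs around:

$$
\psi=\frac16\sum_{m=0}^6a_m\,\rho_{m/2}. \tag{3}
$$

Formula (1) vanishes for $s\le0$ and formula (3) vanishes for $s\ge3$. Hence $\psi$ is supported in $[0,3]$.

Our first statement says that $\psi$ correlates with only three of the ReLUs whose knots lie in $\frac12\mathbb Z$. None of the three has an integer knot.

**Proposition 3.1.** *For every $n\in\mathbb Z$,*

$$
288\,\langle\psi,\rho_{n/2}\rangle=
\begin{cases}
1,& n=1\text{ or }n=5,\\
-14,& n=3,\\
0,&\text{otherwise.}
\end{cases}
$$

Appendix A contains the proof. From this we obtain the theorem of Shenouda et al. (2024), with explicit constants.

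**Theorem 3.2.** *Let $J\ge1$ be an integer and $K=2^J-1$. Let $\mathbf G_\psi$ be the Gram matrix in $L_2([-1,1])$ of the $K$ neurons*

$$
\psi_{j,k}(x)=2^{j/2}\,\psi\Big(2^j\tfrac32(x+1)-k\Big),\qquad 0\le j\le J-1,\quad 0\le k\le 2^j-1.
$$

*Its eigenvalues $\lambda_1\ge\dots\ge\lambda_K$ all lie in $[8/81,\,2/9]$. Consequently,*

$$
\kappa(\mathbf G_\psi)=\lambda_1/\lambda_K\le\frac94 .
$$

We prove this in Appendix B. Appendix C, which the proof does not use, shows that $\kappa(\mathbf G_\psi)\to9/4$ as $J\to\infty$.

The factor $2^{j/2}$ is necessary here, although a remark in Shenouda et al. (2024) describes it as dispensable. Without it, the diagonal entries at scale $j$ are proportional to $2^{-j}$, so the condition number is at least $2^{J-1}$.

## 4 Conclusion

We derived the uniform conditioning of dyadic BW-ReLU neurons directly from the seven coefficients that define the activation. ReLUs with integer knots drop out, and the remaining ones give a difference of two squares. Like the original theorem, the result concerns fixed input weights and biases. It would be interesting to find comparable bounds when these parameters move during training.

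## References

C. K. Chui and J.-Z. Wang. A cardinal spline approach to wavelets. *Proceedings of the American Mathematical Society*, 113:785–793, 1991.

C. K. Chui and J.-Z. Wang. On compactly supported spline wavelets and a duality principle. *Transactions of the American Mathematical Society*, 330:903–915, 1992.

N. Derevianko and T. Ullrich. A higher order Faber spline basis for sampling discretization of functions. arXiv:1912.00391, 2019.

L. Lippert, D. Potts, and T. Ullrich. Fast hyperbolic wavelet regression meets ANOVA. arXiv:2108.13197, 2021.

J. Shenouda, Y. Zhou, and R. D. Nowak. ReLUs are sufficient for learning implicit neural representations. arXiv:2406.02529, 2024.

M. Unser, A. Aldroubi, and M. Eden. A family of polynomial spline wavelet transforms. *Signal Processing*, 30:141–162, 1993.

S. Zhang, H. Zhao, Y. Zhong, and H. Zhou. Why shallow networks struggle to approximate and learn high frequencies. arXiv:2306.17301, 2023.

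## A Proof of Proposition 3.1

*Proof.* For real $a,b$ we have $\int_{\mathbb R}\sigma(s-a)\,\sigma(b-s)\,ds=\sigma(b-a)^3/6$. Hence (1) gives

$$
288\,\langle\psi,\rho_{n/2}\rangle=\sum_{m=0}^6a_m\,\sigma(n-m)^3 .
$$

The right side is the coefficient of $z^n$ in $A(z)\sum_{r\ge0}r^3z^r$. Applying $z\frac{d}{dz}$ three times to the geometric series gives $\sum_{r\ge0}r^3z^r=z(1+4z+z^2)/(1-z)^4$. By (2), the product is therefore

$$
z(1-4z+z^2)(1+4z+z^2)=z-14z^3+z^5. \qquad\blacksquare
$$

## B Proof of Theorem 3.2

*Proof.* Given $\boldsymbol v=(v_{j,k})\in\mathbb R^K$, put $g_j=\sum_kv_{j,k}\psi_{j,k}$. Every neuron is supported in $[-1,1]$, because $[k,k+3]\subseteq[0,3\cdot2^j]$. Thus

$$
\boldsymbol v^T\mathbf G_\psi\boldsymbol v=\int_{\mathbb R}\Big(\sum_jg_j\Big)^2dx. \tag{4}
$$

Fix $j$. Let $c_k=v_{j,k}$, extended by zero to all $k\in\mathbb Z$, and let $u_k=c_{k-1}+c_{k+1}$. In the variable $s=2^j\frac32(x+1)$ we have

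$$
g_j(x)=2^{j/2}f(s),\qquad f(s)=\sum_kc_k\,\psi(s-k),\qquad \int_{\mathbb R} g_j^2\,dx=\frac23\langle f,f\rangle .
$$

Since $\langle\psi(\cdot-\ell),\rho_b\rangle=\langle\psi,\rho_{b-\ell}\rangle$, Proposition 3.1 gives, for every $k\in\mathbb Z$,

$$
\langle f,\rho_k\rangle=0,\qquad \langle f,\rho_{k+3/2}\rangle=-\frac{14c_k-u_k}{288}. \tag{5}
$$

**Pairing with a coarser scale.** Let $i<j$. By (3), the neuron $\psi_{i,\ell}=2^{i/2}\psi(2^{i-j}s-\ell)$ is a linear combination of the ReLUs $\rho_b(s)$ with $b=2^{j-i}(\ell+m/2)$. These knots are integers, so (5) gives $\int_{\mathbb R}g_ig_j\,dx=0$.

**Pairing with the same scale.** By (3) and $(a_1,a_3,a_5)=-8\,(1,4,1)$,

$$
f=-\frac43\sum_{k\in\mathbb Z}(4c_k+u_k)\,\rho_{k+3/2}+\big(\text{a finite combination of the }\rho_k,\ k\in\mathbb Z\big).
$$

Pair this with $f$ and use (5):

$$
216\,\langle f,f\rangle=\sum_{k\in\mathbb Z}(4c_k+u_k)(14c_k-u_k)=81\|c\|_2^2-\|5c-u\|_2^2 . \tag{6}
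$$

The sequence $u$ is a sum of two shifts of $c$, so $\|u\|_2\le2\|c\|_2$. The triangle inequality gives $3\|c\|_2\le\|5c-u\|_2\le7\|c\|_2$, and therefore (6) lies between $32\|c\|_2^2$ and $72\|c\|_2^2$.

The cross terms in (4) vanish. Multiplying these bounds by $\frac23\cdot\frac1{216}=\frac1{324}$ and summing over $j$ thus yields

$$
\frac8{81}\|\boldsymbol v\|_2^2\le\boldsymbol v^T\mathbf G_\psi\boldsymbol v\le\frac29\|\boldsymbol v\|_2^2. \qquad\blacksquare
$$

## C Sharpness of the Constant

Let $J\ge2$ and $N=2^{J-1}$, and take weights supported on the finest scale. If $c_k=1$ for $0\le k<N$, then $\|5c-u\|_2^2=9N+16$. If $c_k=(-1)^k$ on the same range, then $\|5c-u\|_2^2=49N-24$. Both choices have $\|c\|_2^2=N$. Comparing their Rayleigh quotients through (6) gives

$$
\kappa(\mathbf G_\psi)\ge\frac{72N-16}{32N+24},
$$

which tends to $9/4$ as $J\to\infty$. Hence no smaller constant bounds the condition number for every $J$.
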